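\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exple}{Example}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\title{A Strong Data-Processing Inequality for\\ Two-Block Quantum Feedback Loops without Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-processing inequalities for feedback systems are usually proved under the hypothesis that the loop contains a delay. We drop this hypothesis for loops of two blocks with finite-dimensional quantum signals, and require only that the loop be well posed for every choice of the blocks. Such loops are the bipartite process matrices, some of which are compatible with no causal order.
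Our first main result determines which pairs of quantum channels $(\Phi,\Psi)$ can be the forward and backward channels of such a loop. They are exactly the pairs with $\lambda(\Phi)+\lambda(\Psi)\ge1$, where $\lambda$ is an explicit quadratic analogue of Doeblin's coefficient.
Our second main result is a strong data-processing inequality. Each loop has a number $\eta$ such that at most a fraction $\eta$ of the available information travels forward and at most a fraction $1-\eta$ travels backward, as if a delay had been placed at random. In particular, for independent finite-alphabet inputs, the fractions that the two blocks learn of each other's input add up to at most one.
We extend the last statement to loops with many samples, memory and no common clock, for inputs with independent samples. We also prove that the two Holevo informations delivered in one sample to $d$-dimensional input ports add up to at most $\log d$, and that at most one direction has positive quantum capacity. An example shows that the analogous law around a cycle of three blocks is false.
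\end{abstract}

\section{Introduction}

The data-processing inequality says that $I(r;y)\le I(r;x)$ when $y$ is produced from $x$ by a channel. Its strong form is $I(r;y)\le\eta\,I(r;x)$, with a constant $\eta$ that depends only on the channel.

Derpich and {\O}stergaard~\cite{DO} established closed-loop versions of the first inequality, and a conservation law, in terms of Massey's directed information~\cite{Massey}. Their standing hypothesis is that the loop has a delay of at least one sample, which may move from link to link over time. They point out that the definition of directed information must take the position of this delay into account. For a link with delay $d$ they use
\begin{equation}\label{eq:di}
I_d(r^k\to y^k)=\sum_{i=1}^k I(r^{i-d};y(i)\,|\,y^{i-1}).
\end{equation}

The delay does two jobs. It makes the loop equations well posed, and it prevents information from moving both ways within one sample. Consider one sample of a loop of two blocks. Block~1 receives an exogenous signal $r$ and records $u$. Block~2 receives an independent signal $q$ and records $y$. Suppose that, independently of $(r,q)$, the delay is in the backward link with probability $\eta$ and in the forward link otherwise. Then $I(r;y|q)\le\eta H(r)$ and $I(q;u|r)\le(1-\eta)H(q)$, so
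\begin{equation}\label{eq:law}
\frac{I(r;y|q)}{H(r)}+\frac{I(q;u|r)}{H(q)}\le1 .
\end{equation}

We ask what remains of such laws when well-posedness is the only assumption. For two classical blocks with finite alphabets nothing changes, because every well-posed loop is a mixture of the two orders~\cite{OCB}. For quantum signals this is no longer so. Oreshkov, Costa and Brukner~\cite{OCB}, who call well-posed loops \emph{process matrices}, found one whose statistics agree with no placement of a delay, fixed or random.

Our setting is as follows; Section~\ref{sec:system} gives the formal description. Block~1 has an input port $A$, an output port $A'$ and an exogenous source $P$. Block~2 has ports $B$, $B'$ and a source $Q$. All are finite-dimensional quantum systems. An \emph{interconnection} feeds the output ports back to the input ports and is well posed for all blocks. Together with the operations of the blocks, it determines a \emph{forward channel} $\Phi:P\to B$ and a \emph{backward channel} $\Psi:Q\to A$.

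\subsection{Main Contributions}

For a channel $\Phi$ with invertible Choi matrix $J_\Phi$, put
\begin{equation}\label{eq:lambda}
\frac1{\lambda(\Phi)}=\min_{\tau}\max_{\omega}\ \Tr\big[(\omega\otimes\tau^2)J_\Phi^{-1}\big],
\end{equation}
where $\omega$ and $\tau$ range over states. Definition~\ref{def:lambda} extends $\lambda$ to all channels. Our first main result says that this one number decides which channels can share a loop.

\begin{thm}\label{thm:main}
Let $\Phi:P\to B$ and $\Psi:Q\to A$ be channels between finite-dimensional quantum systems. There exist an interconnection and block operations with forward channel $\Phi$ and backward channel $\Psi$ if and only if
\begin{equation}\label{eq:main}
\lambda(\Phi)+\lambda(\Psi)\ge1 .
\end{equation}
\end{thm}

The proof is in Section~\ref{sec:main}. Condition~\eqref{eq:main} admits pairs that no loop with a delay can produce (Example~\ref{ex:bsc}). Our second main result shows that the strong data-processing inequalities of loops with a delay hold all the same. It is proved in Section~\ref{sec:sdpi}.

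\begin{thm}[Closed-loop strong data-processing inequality]\label{thm:sdpi}
For every two-block interconnection there is a number $\eta\in[0,1]$ with the following property. For all sources and block operations, and all joint states of the sources with finite-dimensional systems $R$ and $S$,
\begin{equation}\label{eq:sdpi}
I(R;B|S)\le\eta\,I(R;P|S),\qquad I(R;A|S)\le(1-\eta)\,I(R;Q|S).
\end{equation}
The left-hand sides are evaluated after applying $\Phi$ and $\Psi$, respectively. In particular, \eqref{eq:law} holds for all independent, non-constant $r$ and $q$ with finite alphabets.
\end{thm}

Both inequalities in~\eqref{eq:sdpi} can be equalities, for every $\eta$. With probability $\eta$, give block~1 an erasure symbol and pass its source to block~2; otherwise do the reverse.

Our third contribution consists of two applications. Theorem~\ref{thm:seq} treats loops with many samples and bounds the part of the information flow that the delayed directed information~\eqref{eq:di} misses. Theorem~\ref{thm:cap} bounds two-way communication through one sample in terms of the dimensions of the ports.

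\subsection{Existing Related Results}

Miklin et al.~\cite{Miklin} derived entropic inequalities for parties who act in a possibly random causal order, including bounds of the type~\eqref{eq:law} on the information they can exchange. Goswami and Costa~\cite{GC} proved a limit of one bit per qubit for one-way communication through any process matrix, and for two-way communication through mixtures of the two orders. Jia and Costa~\cite{JC} studied how uncertainty about the order destroys quantum capacity.

The recent review~\cite{Review} reports that no process matrix has been found to violate an entropic causal inequality. Theorems~\ref{thm:sdpi} and~\ref{thm:cap} show that, for~\eqref{eq:law} and for the two-way limit on Holevo information, none exists in any finite dimension. We know of no earlier proof of either fact. We make no claim about the other inequalities in~\cite{Miklin}.

The closest precedent for Theorem~\ref{thm:main} is due to Liu and Chiribella~\cite{LC}. They proved that the success probability $(2+\sqrt2)/4$ attained in~\cite{OCB}, in a game of guessing bits, is optimal over all process matrices, and they solved the biased version of that game. This corresponds to two binary symmetric channels in Theorem~\ref{thm:main}. Earlier, Ibnouhsein and Grinbaum~\cite{IG} had obtained the same value by postulating constraints on mutual information and maximal correlation.

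Measuring contraction by comparison with an erasure channel is an idea from~\cite{PW}, developed for quantum channels in~\cite{HRS}. Doeblin's coefficient gives one such comparison~\cite{Hirche}, which Lemma~\ref{lem:erasure} sharpens. For classical channels and states, the resulting contraction bound also follows from~\cite{OP}. The logarithm of the maximum in~\eqref{eq:lambda} is a geometric R\'enyi channel divergence of order two~\cite{FF}.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} describes the system and the coefficient $\lambda$. Sections~\ref{sec:main} and~\ref{sec:sdpi} prove the two main theorems. Section~\ref{sec:seq} treats sequences, Section~\ref{sec:cap} treats capacities, and Section~\ref{sec:conc} concludes. The appendices contain two lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite-dimensional, $d_B$ is the dimension of $B$, and logarithms are natural. A channel is a completely positive, trace-preserving map. An instrument is a finite family of completely positive maps whose sum is a channel. The Choi matrix of a linear map $M$ is $J_M=\sum_{i,j}\kb ij\otimes M(\kb ij)$. We write
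\[
D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma),\qquad I(R;B)=D(\rho_{RB}\|\rho_R\otimes\rho_B),
\]
and $I(R;B|S)=I(R;SB)-I(R;S)$. Recall that $I(R;B)\le D(\rho_{RB}\|\rho_R\otimes\sigma)$ for every state $\sigma$. See~\cite{Wilde} for this and other standard facts.

\subsection{System Description}\label{sec:system}

\begin{defn}[\cite{OCB}]
An \emph{interconnection} is an operator $W\ge0$ on $A\otimes A'\otimes B\otimes B'$ such that
\[
w(M,N):=\Tr[W(J_M\otimes J_N)]
\]
equals $1$ whenever $M:A\to A'$ and $N:B\to B'$ are channels.
\end{defn}

For a deterministic classical wiring and deterministic classical blocks, $w$ counts the solutions of the loop equations. The definition then says that there is always exactly one. We extend $w$ linearly to all linear maps from $A\otimes B$ to $A'\otimes B'$. The condition $W\ge0$ means that $w$ is non-negative on completely positive maps.

Blocks with classical exogenous signals and records are instruments, and
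\[
\Pr\{u,y\,|\,r,q\}=w(M_{u|r},N_{y|q}).
\]
More generally, the operations of the blocks are channels $\cC:P\otimes A\to A'$ and $\cD:Q\otimes B\to B'$. By Lemma~\ref{lem:fund} in Appendix~\ref{app:fund}, there is a unique channel $\Phi:P\to B$ such that
\begin{equation}\label{eq:forward}
w\big(\cC(X\otimes\cdot),N\big)=\Tr N(\Phi(X))
\end{equation}
for every operator $X$ and every linear map $N$. Whatever block~2 measures, it sees the state $\Phi(X)$ at its input. This is the forward channel. It depends only on $W$ and $\cC$. The backward channel $\Psi$ is defined symmetrically from $W$ and $\cD$.

\subsection{A Modification of Doeblin's Coefficient}

Doeblin's coefficient $\alpha(\Phi)$ is the largest $\alpha$ for which $\Phi-\alpha\,\tau\Tr(\cdot)$ is completely positive for some state $\tau$. If one block acts first, the channel into that block is constant. Hence every mixture of the two orders satisfies
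\begin{equation}\label{eq:doeblin}
\alpha(\Phi)+\alpha(\Psi)\ge1 .
\end{equation}
Without a delay, $\alpha$ has to be replaced by the following coefficient.

\begin{defn}\label{def:lambda}
Let $\Phi:P\to B$ be a channel, $\lambda\in[0,1]$, and $\tau$ a state on $B$. The pair $(\lambda,\tau)$ is \emph{admissible} for $\Phi$ if
\begin{equation}\label{eq:adm}
\sum_{i,j}\Tr\big[\Phi(\kb{\xi_j}{\xi_i})K_i^\dagger K_j\big]\ \ge\ \lambda\,\Big\|\sum_j\Tr(\tau K_j)\,\xi_j\Big\|^2
\end{equation}
for all finite families of vectors $\xi_j\in P$ and operators $K_j$ on $B$. The largest $\lambda$ in an admissible pair is denoted by $\lambda(\Phi)$.
\end{defn}

Condition~\eqref{eq:adm} is closed in $(\Phi,\lambda,\tau)$, so the largest value is attained.

\begin{lem}\label{lem:dual}
Suppose $J=J_\Phi$ is invertible on $R\otimes B$, where $R$ is a copy of $P$. For a state $\omega$ on $R$, let $G_\omega=\Tr_R[(\omega\otimes\one)J^{-1}]$. Then~\eqref{eq:lambda} holds, and
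\begin{equation}\label{eq:dual}
\lambda(\Phi)=\inf_{\omega>0}\Tr G_\omega^{-1}.
\end{equation}
Moreover, each $\omega>0$ has a purification $\Omega$ on $R\otimes P$ for which some operator $K$ on $R\otimes B$ satisfies
\begin{equation}\label{eq:witness}
\Tr_R[(\omega\otimes\one)K]=\one,\qquad \Tr\big[(\id\otimes\Phi)(\Omega)\,K^\dagger K\big]=\Tr G_\omega^{-1}.
\end{equation}
\end{lem}

\begin{proof}
In~\eqref{eq:adm} it suffices to take the $\xi_j$ to be the basis vectors $\ket j$. With $L=\sum_j\langle j|\otimes K_j$, the condition becomes
\[
\Tr LJL^\dagger\ge\lambda\,\big|\Tr L(\ket z\otimes\tau)\big|^2\quad\text{for all $L$ and all unit vectors $z$.}
\]
By the Cauchy--Schwarz inequality and its equality case, this holds exactly when $\lambda\Tr[(\kb zz\otimes\tau^2)J^{-1}]\le1$ for all such $z$. This gives~\eqref{eq:lambda}.

The function $\Tr(\tau^2G_\omega)$ is convex in $\tau$ and linear in $\omega$, so the minimum and maximum can be exchanged. Since $1=(\Tr\tau)^2\le\Tr(\tau^2G_\omega)\Tr G_\omega^{-1}$, with equality for $\tau\propto G_\omega^{-1}$, the minimum over $\tau$ is $1/\Tr G_\omega^{-1}$. Continuity in $\omega$ gives~\eqref{eq:dual}.

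Finally, let $\Omega$ be the projector onto $\sum_j\omega^{1/2}\ket j\otimes\ket j$. Then $(\id\otimes\Phi)(\Omega)=(\omega^{1/2}\otimes\one)J(\omega^{1/2}\otimes\one)$. Substitution shows that $K=(\omega^{1/2}\otimes G_\omega^{-1})J^{-1}(\omega^{-1/2}\otimes\one)$ satisfies~\eqref{eq:witness}.
\end{proof}

\begin{exple}\label{ex:bsc}
For a classical channel with transition probabilities $v(b|x)>0$,
\[
\alpha=\sum_b\min_x v(b|x),\qquad \lambda=\min_p\sum_b\Big(\sum_x\frac{p(x)}{v(b|x)}\Big)^{-1}.
\]
Thus a harmonic mean replaces the minimum. A binary symmetric channel with crossover probability $\delta\in(0,1/2]$ has $\alpha=2\delta$ and $\lambda=4\delta(1-\delta)$. Two such channels can share a loop if and only if $(1-2\delta)^2+(1-2\delta')^2\le1$, while~\eqref{eq:doeblin} is the same inequality without the squares.

For the qubit channel $X\mapsto pX+(1-p)\Tr(X)\one/2$ with $0\le p<1$, the choice $\omega=\tau=\one/2$ is a saddle point of~\eqref{eq:lambda}. It gives $\lambda=(1-p)(1+3p)/(1+2p)$. This channel can serve in both directions if and only if $p\le(1+\sqrt7)/6\approx0.608$, while~\eqref{eq:doeblin} requires $p\le1/2$.
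\end{exple}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Necessity}

Assume first that $J_\Phi$ and $J_\Psi$ are invertible. Fix a state $\omega>0$, let $R,\Omega,K$ be as in Lemma~\ref{lem:dual}, and put $\mu=\Tr G_\omega^{-1}$. Let $\omega',R',\Omega',K',\mu'$ be corresponding objects for $\Psi$. By~\eqref{eq:dual}, it suffices to prove $\mu+\mu'\ge1$.

Let $V:A\to R\otimes E\otimes A'$ be the isometry that prepares $\Omega$ on $R\otimes P$ and then applies a Stinespring dilation of $\cC$, with environment $E$. Define $U:B\to R'\otimes E'\otimes B'$ in the same way from $\Omega'$ and $\cD$. For operators $f$ on $R$ and $g$ on $R'$,
\begin{equation}\label{eq:VfV}
V^\dagger fV=\Tr(\omega f)\,\one,\qquad U^\dagger gU=\Tr(\omega'g)\,\one .
\end{equation}
For operators $T,T'$ with the same domain and target as $V\otimes U$, put
\[
\langle T',T\rangle=w\big(X\mapsto\Tr_{RER'E'}TXT'^\dagger\big),\qquad \|T\|^2=\langle T,T\rangle .
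\]
This sesquilinear form is positive semidefinite, because $W\ge0$. On products it is
\[
\langle a'\otimes b',a\otimes b\rangle=w([a,a'],[b,b']),
\]
where $[a,a'](X)=\Tr_{RE}\,aXa'^\dagger$ and $[b,b']$ is defined likewise. Note that the trace of $[a,a'](X)$ is $\Tr(a'^\dagger aX)$.

Expand $K$ in a basis of operators on $R$ that consists of $\one$ and operators of zero mean under $\omega$, and do the same for $K'$. By the first identity in~\eqref{eq:witness},
\[
K=\one+\sum_jf_j\otimes k_j,\qquad K'=\one+\sum_lg_l\otimes h_l,\qquad \Tr(\omega f_j)=\Tr(\omega'g_l)=0 .
\]
Here $k_j$ acts on $B$ and $h_l$ acts on $A$. Define
\[
T_0=V\otimes U,\qquad T_1=\sum_jf_jV\otimes Uk_j,\qquad T_2=\sum_lVh_l\otimes g_lU .
\]
We need three facts about these operators.

First, $\|T_0\|^2=1$, since $[V,V]$ and $[U,U]$ are channels.

Second, $[fV,f'V]=\cC(X\otimes\cdot)$ with $X=\Tr_R[(f'^\dagger f\otimes\one)\Omega]$. So~\eqref{eq:forward} gives
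\[
\langle f'V\otimes Uk',\,fV\otimes Uk\rangle=\Tr\big[(\id\otimes\Phi)(\Omega)\,(f'^\dagger f\otimes k'^\dagger k)\big].
\]
Summing over the terms of $K$ and using~\eqref{eq:witness}, we get $\|T_0+T_1\|^2=\mu$. Symmetrically, $\|T_0+T_2\|^2=\mu'$.

Third, $\langle T_1,T_2\rangle=0$. Indeed, this inner product is a sum of terms $w([Vh_l,f_jV],[g_lU,Uk_j])$. By~\eqref{eq:VfV}, we have $(f_jV)^\dagger Vh_l=0$ and $(Uk_j)^\dagger g_lU=0$. Both maps in each term therefore have traceless outputs, and the term vanishes by Lemma~\ref{lem:fund}(i).

Combining the three facts,
\[
0\le\|T_0+T_1+T_2\|^2=\|T_0+T_1\|^2+\|T_0+T_2\|^2-\|T_0\|^2=\mu+\mu'-1 .
\]

In the general case, replace $W$ by the interconnection $(1-t)W+t\one/(d_Ad_B)$, with $0<t<1$. The forward channel becomes $(1-t)\Phi+t\Tr(\cdot)\one/d_B$, whose Choi matrix is invertible, and likewise for the backward channel. Let $t\to0$ along a sequence on which the two optimal admissible pairs converge. Their limits are admissible for $\Phi$ and $\Psi$, which proves~\eqref{eq:main}.

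\subsection{Sufficiency}

Let $(\lambda_1,\tau_B)$ be admissible for $\Phi$ and $(\lambda_2,\tau_A)$ for $\Psi$, with $\lambda_1+\lambda_2\ge1$. Take $A'=P\otimes A$ and $B'=Q\otimes B$, and let $\cC$ and $\cD$ be the identity channels. Write operators $a:A\to A'$ and $b:B\to B'$ as $a=\sum_m\ket m\otimes a^{(m)}$ and $b=\sum_n\ket n\otimes b^{(n)}$, and define the vectors
\[
\hat a=\sum_m\Tr(\tau_Aa^{(m)})\ket m\in P,\qquad \hat b=\sum_n\Tr(\tau_Bb^{(n)})\ket n\in Q .
\]
Introduce the sesquilinear forms
\[
t_A(a',a)=\Tr(\tau_Aa'^\dagger a),\qquad e_A(a',a)=\langle\hat a'|\hat a\rangle,
\]
and likewise $t_B$ and $e_B$. By Cauchy--Schwarz, $t_A\ge e_A$ and $t_B\ge e_B$. On the tensor product of the two operator spaces, define
\[
F_1(a'\otimes b',a\otimes b)=\Tr\big[\Phi(\kb{\hat a}{\hat a'})\,b'^\dagger b\big],\qquad
F_2(a'\otimes b',a\otimes b)=\Tr\big[\Psi(\kb{\hat b}{\hat b'})\,a'^\dagger a\big].
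\]
For $T=\sum_ja_j\otimes b_j$, apply~\eqref{eq:adm} with $\xi_j=\hat a_j$ and $K_j=b_j^{(n)}$, and sum over $n$. This gives $F_1(T,T)\ge\lambda_1\|\sum_j\hat a_j\otimes\hat b_j\|^2$, that is, $F_1\ge\lambda_1e_A\otimes e_B$. Symmetrically, $F_2\ge\lambda_2e_A\otimes e_B$. Hence the form
\begin{align}
s&=(F_1-e_A\otimes t_B)+(F_2-t_A\otimes e_B)+t_A\otimes t_B\label{eq:s}\\
&=(F_1+F_2-e_A\otimes e_B)+(t_A-e_A)\otimes(t_B-e_B)\nonumber
\end{align}
is positive semidefinite. So there is a unique $W\ge0$ with $w(X\mapsto TXT'^\dagger)=s(T',T)$.

Let $a_j$ and $b_l$ be the Kraus operators of two channels. Evaluate~\eqref{eq:s} at $a_j\otimes b_l$ in both arguments. The first bracket sums to zero over $l$, the second sums to zero over $j$, and the last term sums to $1$ over $j$ and $l$. Thus $W$ is an interconnection.

Finally, for a unit vector $\xi$, the map $\cC(\kb\xi\xi\otimes\cdot)$ has the single Kraus operator $a=\ket\xi\otimes\one$. Here $\hat a=\xi$ and $a^\dagger a=\one$, so~\eqref{eq:s} reduces to $s(a\otimes b',a\otimes b)=\Tr[\Phi(\kb\xi\xi)b'^\dagger b]$. By linearity, the forward channel is $\Phi$. By symmetry, the backward channel is $\Psi$.\qed

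\begin{rem}
The two channels describe what each block would find at its input. A block that measures its input changes its own operation, and this can change the channel into the other block. The construction therefore does not assert that both inputs can be read at once without disturbance. The necessity part covers all operations, including those that measure.
\end{rem}

\section{Proof of Theorem~\ref{thm:sdpi}}\label{sec:sdpi}

A channel need not have a constant component of weight $\lambda(\Phi)$. The next lemma shows that it loses at least as much information as an erasure channel with that erasure probability.

\begin{lem}\label{lem:erasure}
Let $0\le\lambda\le\lambda(\Phi)$. For all states $\rho,\sigma$ on $R\otimes P$ with $D(\rho\|\sigma)<\infty$,
\begin{equation}\label{eq:erasure}
D\big((\id\otimes\Phi)\rho\,\|\,(\id\otimes\Phi)\sigma\big)\le(1-\lambda)D(\rho\|\sigma)+\lambda D(\rho_R\|\sigma_R).
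\end{equation}
\end{lem}

\begin{proof}
By continuity we may assume $\lambda<1$. Let $(\lambda,\tau)$ be admissible and let $V:P\to B\otimes E$ be a Stinespring isometry of $\Phi$. The left side of~\eqref{eq:adm} is $\|\sum_jK_jV\xi_j\|^2$. Therefore
\[
\Gamma:\ \sum_jK_jV\xi_j\ \mapsto\ \sqrt\lambda\sum_j\Tr(\tau K_j)\xi_j
\]
is a well-defined contraction. Extend it by zero to $B\otimes E$. Then $\Gamma KV=\sqrt\lambda\Tr(\tau K)\one$ for every $K$ on $B$.

The operator $\Pi=\one-\Gamma^\dagger\Gamma$ is positive semidefinite. It satisfies $V^\dagger\Pi=V^\dagger-\sqrt\lambda\,\Gamma$ and $V^\dagger\Pi V=(1-\lambda)\one$. Thus $\Pi^{1/2}V/\sqrt{1-\lambda}$ is an isometry, and so $\Pi\ge\Pi VV^\dagger\Pi/(1-\lambda)$. In other words,
\begin{equation}\label{eq:bessel}
\one\ \ge\ \Gamma^\dagger\Gamma+\frac1{1-\lambda}(V^\dagger-\sqrt\lambda\,\Gamma)^\dagger(V^\dagger-\sqrt\lambda\,\Gamma).
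\end{equation}
For an operator $K$ on $R\otimes B$, define
\[
K_0=\Tr_B[(\one\otimes\tau)K],\qquad K_1=\frac{V^\dagger KV-\lambda K_0\otimes\one}{1-\lambda}.
\]
Both maps $K\mapsto K_0$ and $K\mapsto K_1$ are linear, preserve $\one$ and commute with the adjoint. Multiplying~\eqref{eq:bessel} by $KV$ on the right and by $(KV)^\dagger$ on the left gives
\begin{equation}\label{eq:schwarz}
V^\dagger K^\dagger KV\ \ge\ \lambda\,K_0^\dagger K_0\otimes\one+(1-\lambda)K_1^\dagger K_1 .
\end{equation}

We now use Kosaki's formula~\cite{Kosaki}:
\begin{align*}
D(\rho\|\sigma)&=\int_0^\infty\Big(\frac1{1+t}-m_t(\rho,\sigma)\Big)\frac{dt}t,\\
m_t(\rho,\sigma)&=\min_K\big\{\Tr\rho(\one-K)^\dagger(\one-K)+t^{-1}\Tr\sigma KK^\dagger\big\}.
\end{align*}
To check it, take eigenvectors $e_j$ of $\rho$ and $f_i$ of $\sigma$, with eigenvalues $\rho_j$ and $\sigma_i$. Minimizing over each entry $\langle f_i|K|e_j\rangle$ gives $m_t=\sum_{i,j}|\langle f_i|e_j\rangle|^2\rho_j\sigma_i/(\sigma_i+t\rho_j)$, which can be integrated term by term.

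Apply~\eqref{eq:schwarz} to $\one-K$ in the state $\rho$ and to $K^\dagger$ in the state $\sigma$. This yields
\[
m_t\big((\id\otimes\Phi)\rho,(\id\otimes\Phi)\sigma\big)\ge\lambda\,m_t(\rho_R,\sigma_R)+(1-\lambda)\,m_t(\rho,\sigma).
\]
Integration proves~\eqref{eq:erasure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdpi}]
Fix $W$, and let $\eta$ be the supremum of $1-\lambda(\Phi)$ over all sources $P$ and operations $\cC$. Theorem~\ref{thm:main} applies to every pair $(\cC,\cD)$, and $\Psi$ does not depend on $\cC$. Hence all forward and backward channels of $W$ satisfy
\begin{equation}\label{eq:eta}
\lambda(\Phi)\ge1-\eta,\qquad\lambda(\Psi)\ge\eta .
\end{equation}
Apply Lemma~\ref{lem:erasure} with reference system $RS$ to the states $\rho_{RSP}$ and $\rho_R\otimes\rho_{SP}$. The result is
\begin{equation}\label{eq:mi}
I(R;SB)\le\eta\,I(R;SP)+(1-\eta)\,I(R;S),
\end{equation}
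which is the first inequality in~\eqref{eq:sdpi}. The second is symmetric.

For~\eqref{eq:law}, let $R$ and $P$ hold classical copies of $r$, and let $\cC$ read $r$ and apply $\sum_uM_{u|r}$. By~\eqref{eq:forward}, $y$ is the outcome of a measurement on $B$ selected by the independent variable $q$. Therefore
\begin{equation}\label{eq:holevo}
I(r;y|q)\le I(r;B)\le\eta H(r).
\end{equation}
In the same way, $I(q;u|r)\le(1-\eta)H(q)$.
\end{proof}

\section{Relationships Between Mutual and Directed Informations}\label{sec:seq}

We now let each block act $k$ times. At its $i$th sample, block~1 applies an instrument, selected by $r(i)$, to its memory and to an input port $A_i$. This produces a new memory state, an output $A_i'$ and a record $u(i)$. The memory is a private finite-dimensional quantum system, which starts in a fixed state and is discarded at the end. Block~2 is similar, with signals $q(j)$ and records $y(j)$.

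A \emph{$k$-sample interconnection} is an operator $W\ge0$ on all the ports that gives total probability one to every pair of such blocks~\cite{HO}. It may have memory. Nothing is assumed about how the samples of one block are ordered relative to those of the other.

If a link has unit delay, the directed information~\eqref{eq:di} with $d=1$ accounts for all the information it carries about the exogenous signal. In general there are remainders, which measure instantaneous or anticipating flow:
\begin{align*}
\Lambda_\to&=I(r^k;y^k|q^k)-I_1(r^k\to y^k\,|\,q^k),\\
\Lambda_\leftarrow&=I(q^k;u^k|r^k)-I_1(q^k\to u^k\,|\,r^k).
\end{align*}
Here each term of~\eqref{eq:di} is conditioned on the indicated sequence.

\begin{thm}\label{thm:seq}
In a $k$-sample interconnection of two blocks, let the $2k$ exogenous samples be independent and non-constant, with finite alphabets. Then, for all $i$ and $j$,
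\begin{equation}\label{eq:ij}
\frac{I(r(i);y^j\,|\,r^{i-1},q^k)}{H(r(i))}+\frac{I(q(j);u^i\,|\,q^{j-1},r^k)}{H(q(j))}\le1 .
\end{equation}
If each of the two exogenous sequences is identically distributed, then
\begin{equation}\label{eq:rem}
\frac{\Lambda_\to}{H(r^k)}+\frac{\Lambda_\leftarrow}{H(q^k)}\le1 .
\end{equation}
\end{thm}

\begin{proof}
Fix the values of all exogenous samples except $r(i)$ and $q(j)$. Let $\hat A$ consist of $A_i$, the memory before sample $i$, and a classical copy of $u^{i-1}$. Let $\hat A'$ consist of $A_i'$ and the memory after sample $i$. Define $\hat B$ and $\hat B'$ likewise at sample $j$.

Any linear map from $\hat A\hat B$ to $\hat A'\hat B'$ can be inserted between the fixed earlier and later steps of the blocks, with the later records discarded. This insertion preserves complete positivity. It also turns a pair of channels into a pair of $k$-sample blocks. Its composition with $w$ is therefore a one-sample interconnection.

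In that interconnection the exogenous signals are $r(i)$ and $q(j)$, and the records can be taken to be $u^i$ and $y^j$. Apply~\eqref{eq:law} and average over the fixed values. This gives~\eqref{eq:ij} with the numerators also conditioned on the later samples of $r$ and of $q$, respectively. By independence, removing that conditioning cannot increase the numerators.

The conservation identity of Massey and Massey~\cite{MM} says that $\Lambda_\to=\sum_iI(r(i);y^i|r^{i-1},q^k)$, and similarly for $\Lambda_\leftarrow$. Summing~\eqref{eq:ij} over $i=j$ proves~\eqref{eq:rem}.
\end{proof}

Equality in~\eqref{eq:rem} is attained by classical loops with a time-varying delay. At each sample, give one link no delay and the other a unit delay, and let each block transmit its exogenous sample and record its input.

The restriction to two blocks is essential.

\begin{exple}
Take three blocks with binary inputs $a_j$ and outputs $a_j'$, wired by
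\[
a_1=a_3'(1-a_2'),\qquad a_2=a_1'(1-a_3'),\qquad a_3=a_2'(1-a_1').
\]
This wiring, found by Ara\'ujo and Feix, has exactly one solution for every choice of deterministic blocks~\cite{BW}. Let block $j$ output $r_j$ and record $a_j$, where the $r_j$ are independent bits with $\Pr\{r_j=1\}=\epsilon$. With $h$ the binary entropy function,
\[
I(r_1;a_2)+I(r_2;a_3)+I(r_3;a_1)=3\big[h(\epsilon(1-\epsilon))-\epsilon h(\epsilon)\big]=(3-o(1))\,h(\epsilon)
\]
as $\epsilon\to0$. If some block, chosen independently of the $r_j$, acted before the others, the sum would be at most $2h(\epsilon)$.
\end{exple}

\section{Operational Meaning: Two-Way Communication Through the Loop}\label{sec:cap}

The same number $\eta$ divides the capacity of the ports between the two directions.

\begin{thm}\label{thm:cap}
For a one-sample interconnection of two blocks, let $\eta$ be as in~\eqref{eq:eta}. The following hold for all sources and block operations.
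\begin{enumerate}
\item[(a)] For all states as in Theorem~\ref{thm:sdpi},
\[
I(R;B|S)\le2\eta\log d_{A'},\qquad I(R;A|S)\le2(1-\eta)\log d_{B'} .
\]
\item[(b)] For classical $r$ and $q$ encoded in states of the sources,
\[
I(r;B)\le\eta\log d_B,\qquad I(q;A)\le(1-\eta)\log d_A .
\]
\item[(c)] If $\eta\le1/2$, every forward channel has zero quantum capacity. If $\eta\ge1/2$, every backward channel does.
\end{enumerate}
\end{thm}

The entanglement-assisted classical capacity of $\Phi$ is the maximum of $I(R;B)$~\cite{Wilde}. By (a), with $d$-dimensional output ports, these capacities of $\Phi$ and $\Psi$ add up to at most $2\log d$. By (b) and the first inequality in~\eqref{eq:holevo}, with $d$-dimensional input ports and independent $r$ and $q$,
\[
I(r;y|q)+I(q;u|r)\le\log d .
\]
A single noiseless one-way link attains each of these limits.

\begin{proof}
By symmetry, we treat only the forward direction.

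(a) Let $d=d_{A'}$. Enlarge the source by a classical register $Z$ with $d^2$ values, which selects a Weyl unitary to be applied to $A'$ after $\cC$. If $Z$ selects the identity, the forward channel is $\Phi$. If $Z$ is uniform, the output of the block is maximally mixed for all inputs, so the forward channel outputs a fixed state $\sigma$. These two preparations have relative entropy $\log d^2$ and the same marginal on $RS$. Since~\eqref{eq:eta} also holds for the enlarged source, Lemma~\ref{lem:erasure} gives
\[
I(R;B|S)\le I(RS;B)\le D(\rho_{RSB}\|\rho_{RS}\otimes\sigma)\le\eta\log d^2 .
\]

(b) Let $d=d_B$ and $\lambda=1-\eta$. The claim is trivial if $d=1$ or $\eta=1$, and it follows from Theorem~\ref{thm:sdpi} if $\eta=0$. Otherwise choose $\tau$ with $(\lambda,\tau)$ admissible, and put
\begin{equation}\label{eq:K}
\cK=\big\{\text{states }\sigma:\ \Tr\sigma K^\dagger K\ge\lambda|\Tr\tau K|^2\text{ for all }K\big\},\qquad \nu=\lambda\tau+\eta\,\one/d .
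\end{equation}
Every output $\sigma$ of $\Phi$ lies in $\cK$, by~\eqref{eq:adm} and convexity. Lemma~\ref{lem:reflect} in Appendix~\ref{app:reflect} shows that $\sigma'=(d\nu-\sigma)/(d-1)$ also lies in $\cK$.

Consider the channel that measures a bit and prepares $\sigma$ or $\sigma'$ accordingly. The pair $(\lambda,\tau)$ is admissible for it. It sends the distribution $(1,0)$ to $\sigma$ and the distribution $(1/d,1-1/d)$ to $\nu$. By Lemma~\ref{lem:erasure}, $D(\sigma\|\nu)\le\eta\log d$. Since $\nu$ does not depend on $\sigma$, averaging over $r$ proves (b).

(c) The right side of~\eqref{eq:mi} is the mutual information obtained when $\Phi$ is replaced by an erasure channel that delivers $P$ with probability $\eta$. Take a pure state on $RP_1\cdots P_n$, and make this replacement in one of $n$ copies of $\Phi$ at a time. This gives
\[
I(R;B_1\cdots B_n)\le\mathbb E\,I(R;P_{\mathcal T}),
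\]
where the random set $\mathcal T$ contains each index independently with probability $\eta$. The right side is non-decreasing in $\eta$. At $\eta=1/2$ it equals $H(R)$, because purity gives $I(R;P_{\mathcal T})+I(R;P_{\mathcal T^c})=2H(R)$. So, for $\eta\le1/2$, the coherent information $I(R;B_1\cdots B_n)-H(R)$ is never positive. The quantum capacity is the regularized maximum of this quantity~\cite{Wilde}, and hence it is zero.
\end{proof}

\section{Conclusions}\label{sec:conc}

In a loop of two finite-dimensional quantum blocks, well-posedness alone imposes an exact trade-off between the forward and backward channels. It is weaker than the trade-off imposed by a delay, since Doeblin's coefficient is replaced by its quadratic analogue. It is still strong enough to give the same strong data-processing inequalities and the limits on two-way communication in Theorem~\ref{thm:cap}. Around a cycle of three blocks the analogous law fails, even for classical signals. The constraints that hold for three or more blocks remain to be determined.

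\appendix
\section{A Fundamental Lemma}\label{app:fund}

Say that a linear map $M$ \emph{scales the trace by $c$} if $\Tr M(X)=c\Tr X$ for all $X$. The following facts are standard in the theory of process matrices~\cite{OCB}.

\begin{lem}\label{lem:fund}
Let $W$ be an interconnection.
\begin{enumerate}
\item[(i)] If $M$ and $N$ scale the trace by $c$ and $c'$, then $w(M,N)=cc'$.
\item[(ii)] For every channel $\cC$ there is a unique channel $\Phi$ that satisfies~\eqref{eq:forward}.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $C_0$ be the completely depolarizing channel. Write $M-cC_0=Z_1+iZ_2$, where each $Z_j$ has a Hermitian Choi matrix and scales the trace by $0$. Since $J_{C_0}>0$, the map $C_0+tZ_j$ is a channel for small real $t$. So $M$ is a linear combination of channels whose coefficients add up to $c$. The same holds for $N$ and $c'$, and bilinearity gives the claim.

(ii) The map $\cC(X\otimes\cdot)$ scales the trace by $\Tr X$. By (i), the left side of~\eqref{eq:forward} vanishes when $N$ scales the trace by $0$. It therefore depends on $N$ only through the functional $\Tr N(\cdot)$. This defines a unique linear map $\Phi$, which preserves the trace by (i).

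Take any vectors $\xi_j\in P$ and $\beta_j\in B$. Consider the map on $A\otimes B$ that conjugates by $\sum_j\ket{\xi_j}\otimes\one_A\otimes\langle\beta_j|$, applies $\cC$, and prepares a fixed state on $B'$. It is completely positive, so $w$ is non-negative on it. Its value is $\sum_{i,j}\langle\beta_j|\Phi(\kb{\xi_j}{\xi_i})|\beta_i\rangle$. Hence $J_\Phi\ge0$.
\end{proof}

\section{A Reflection Lemma}\label{app:reflect}

\begin{lem}\label{lem:reflect}
Let $d\ge2$, $0<\eta<1$ and $\lambda=1-\eta$, and define $\cK$ and $\nu$ by~\eqref{eq:K}. If $\sigma\in\cK$, then $\sigma'=(d\nu-\sigma)/(d-1)\in\cK$.
\end{lem}

\begin{proof}
Write $\sigma=\lambda\tau+\eta\Delta$, so that $\Delta$ is Hermitian and $\Tr\Delta=1$. A state $\sigma>0$ lies in $\cK$ exactly when $\lambda\Tr\tau\sigma^{-1}\tau\le1$. Substituting $\lambda\tau=\sigma-\eta\Delta$ turns this into
\begin{equation}\label{eq:test}
\eta\Tr\Delta\sigma^{-1}\Delta\le1 .
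\end{equation}
The inequality is strict at $\sigma=\nu$. So the closed convex set $\cK$ has an interior point among the Hermitian matrices of trace one, and it is the closure of its interior. We may therefore assume that $\sigma>0$ and that neither $0$ nor $1$ is an eigenvalue of $\Delta$.

\emph{Reduction to an eigenvalue inequality.} Let $Y=\eta\Delta\sigma^{-1}\Delta$. Then $Y>0$ and $\Tr Y\le1$, so $Y<\one$. We have $\sigma'=\lambda\tau+\eta\Delta'$ with $\Delta'=(\one-\Delta)/(d-1)$. Since $\lambda\tau\ge\lambda\tau/(d-1)$ and $\lambda\tau=\eta(\Delta Y^{-1}\Delta-\Delta)$,
\[
\frac{d-1}\eta\,\sigma'\ \ge\ \Delta Y^{-1}\Delta-2\Delta+\one=(\one-\Delta)(\one+Z)(\one-\Delta),
\]
where $Z=\gamma(Y^{-1}-\one)\gamma>0$ and $\gamma=\Delta(\one-\Delta)^{-1}$. Thus $\sigma'$ is a positive definite state. If $z_1,\dots,z_d$ are the eigenvalues of $Z$, then
\[
\eta\Tr\Delta'\sigma'^{-1}\Delta'\le\frac{\Tr(\one+Z)^{-1}}{d-1}=\frac{d-\varphi(z)}{d-1},\qquad\varphi(z):=\sum_i\frac{z_i}{1+z_i}.
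\]
By~\eqref{eq:test}, it remains to prove that $\varphi(z)\ge1$.

\emph{Comparison with commuting matrices.} Lidskii's theorem~\cite[Section~III.4]{Bhatia} concerns two positive definite matrices. Add the logarithms of their eigenvalues, taken in opposite orders. The theorem states that the resulting vector is majorized by the logarithms of the eigenvalues of the product. Apply it to $\gamma^2$ and $Y^{-1}-\one$, whose product is similar to $Z$. For a suitable ordering of the eigenvalues $\delta_i$ of $\Delta$ and $m_i$ of $Y$, the vector $\log\hat z$ is majorized by $\log z$, where
\[
\hat z_i=\frac{\delta_i^2(1-m_i)}{(1-\delta_i)^2m_i}.
\]
Put $c_i=\delta_i^2/m_i$. Since $\sum_j\delta_j=1$ and $\sum_jm_j\le1$, Cauchy--Schwarz gives
\[
(1-\delta_i)^2=\Big(\sum_{j\ne i}\delta_j\Big)^2\le(1-m_i)\sum_{j\ne i}c_j .
\]
Hence $\hat z_i/(1+\hat z_i)\ge c_i/\sum_jc_j$, and so $\varphi(\hat z)\ge1$.

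Suppose now that $\varphi(z)<1$. By majorization, $\log\hat z$ is obtained from $\log z$, up to a permutation, by finitely many steps that each move two coordinates closer together and preserve their sum~\cite[Section~II.1]{Bhatia}. The two coordinates contribute
\[
\frac{z_i}{1+z_i}+\frac{z_j}{1+z_j}=1-\frac{1-z_iz_j}{1+z_i+z_j+z_iz_j}
\]
to $\varphi$. As long as $\varphi<1$, this forces $z_iz_j<1$. A step preserves $z_iz_j$ and does not increase $z_i+z_j$, so it does not increase $\varphi$. It follows that $\varphi(\hat z)<1$, a contradiction.
\end{proof}

\end{document}
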